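# A SHORT PROOF OF THE MAXBIAS FORMULA FOR ε-MONOTONE REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berrendero and Zamar found the maxbias curve of the regression estimates that minimize a monotone and ε-monotone functional of the distribution of the absolute residuals. Their formula holds when the errors have an even, strictly unimodal density and are independent of nondegenerate regressors. We give a short, self-contained proof of it. The original lower bound requires a limit analysis of the estimate along a sequence of smoothed contaminations. We replace that analysis by one comparison of two distribution functions, which shows that the residual of a suitably placed outlier stays bounded whatever its leverage. Under the same kind of assumptions, the argument also covers linear combinations of the coefficients and the model with intercept.

**Keywords:** Robust regression, Maxbias curve, Residual admissible estimates, Leverage points, Stochastic order.

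## 1 Introduction

Consider the linear model

$$y=\boldsymbol\theta_0'\mathbf x+e,\qquad \mathbf x\in\mathbb R^p,$$

in which the error $e$ has distribution $F_0$ and is independent of $\mathbf x$. Write $G_0$ for the distribution of $\mathbf x$ and $H_0$ for that of $(\mathbf x,y)$. Given $0<\epsilon<1$, the data may come from any member of

$$V_\epsilon=\{(1-\epsilon)H_0+\epsilon\tilde H:\ \tilde H\text{ a distribution on }\mathbb R^{p+1}\}.$$

We use the normalization customary for equivariant estimates, in which $\boldsymbol\theta_0=\mathbf 0$ and bias is measured by the Euclidean norm. The maxbias curve of a functional $\mathbf T$ is then

$$B_{\mathbf T}(\epsilon)=\sup_{H\in V_\epsilon}\|\mathbf T(H)\|.$$

Maximum bias goes back to Huber (1964). Martin, Yohai and Zamar (1989) computed it for regression S-estimates with elliptical regressors. Yohai and Zamar (1993) introduced residual admissibility and the related condition of ε-monotonicity. Berrendero and Zamar (1995, Theorem 1) used this condition to obtain a single formula covering S-, τ- and signed R-estimates, with no need for ellipticity. The journal version, Berrendero and Zamar (2001), allows for an intercept. The formula was applied to constrained M-estimates by Berrendero, Mendes and Tyler (2007), and Ando and Kimura (2015) gave bounds over more general neighborhoods.

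The laborious half of the original proof is the lower bound. It sends a smoothed cluster of outliers to infinity and assumes that the estimates remain in a ball. It then extracts a convergent subsequence of estimates, computes two limiting residual distributions, one of them substochastic, and carries the objective functional through both limits. A preliminary lemma on the function $m$ defined in (2) below is also required.

Our purpose is to show that the estimate need not be followed to any limit. At one fixed point-mass contamination, monotonicity of the objective already tells us where the estimate must lie. The resulting proof invokes ε-monotonicity in one place only, and only for proper distribution functions. It relies on no outside result beyond elementary analysis.

Section 2 states the theorem and explains the argument. Section 3 gives two extensions, and Section 4 compares the proof with earlier work. All proofs of the numbered results are in the appendix.

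## 2 Main result

Let $F_{H,\boldsymbol\theta}$ be the distribution function of $|y-\boldsymbol\theta'\mathbf x|$ under $H$, and let $J$ be a real functional on the distribution functions on $[0,\infty)$. We study estimates of the form

$$\mathbf T(H)=\arg\min_{\boldsymbol\theta}J(F_{H,\boldsymbol\theta}).\tag{1}$$

As in the original theorem, $\mathbf T$ is taken to be defined on all of $V_\epsilon$. If there are several minimizers, any of them may be chosen.

We write $\delta_r$ for the unit mass at $r$ and, when $r$ is real, for its distribution function. The uniform distribution function on $[n-1/n,\,n+1/n]$ is denoted by $U_n$.

**Assumption 1** *All distribution functions below are on $[0,\infty)$.*

*(a) If $F\le G$ pointwise, then $J(F)\ge J(G)$.*

*(b) (ε-monotonicity.) Let $F_n$ and $G_n$ be continuous on $(0,\infty)$. Suppose they converge pointwise to possibly substochastic limits $F$ and $G$, also continuous on $(0,\infty)$, with $G(\infty)\ge1-\epsilon$. If $G(u)\ge F(u)$ for all $u>0$, then $\lim J(F_n)\ge\lim J(G_n)$. If $G(u)>F(u)$ for all $u>0$, then $\lim J(F_n)>\lim J(G_n)$.*

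*(c) For every continuous $F$ and every $G$,*

$$\lim_{n\to\infty}J[(1-\epsilon)F+\epsilon U_n]\ge J[(1-\epsilon)F+\epsilon G].$$

**Assumption 2** *$F_0$ has an even density $f_0$ which is strictly unimodal, that is, strictly decreasing on $[0,\infty)$. Moreover, $P_{G_0}(\boldsymbol\theta'\mathbf x=0)<1$ for all $\boldsymbol\theta\ne\mathbf 0$.*

REMARK 1. These are the hypotheses of Berrendero and Zamar (1995), except that they require the last probability to be zero. A relaxation of this kind is already present in their later work.

Abbreviate $R_{\boldsymbol\theta}=F_{H_0,\boldsymbol\theta}$, and put

$$g(\boldsymbol\theta)=J[(1-\epsilon)R_{\boldsymbol\theta}+\epsilon\delta_0],\qquad m(t)=\inf_{\|\boldsymbol\theta\|=t}g(\boldsymbol\theta),\qquad c=\lim_{n\to\infty}J[(1-\epsilon)R_{\mathbf 0}+\epsilon U_n].\tag{2}$$

The limit exists in $(-\infty,\infty]$ by Assumption 1(a), because $U_{n+1}\le U_n$.

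**Theorem 1** (Berrendero and Zamar, 1995) *Let $\mathbf T$ be given by (1), and suppose that Assumptions 1 and 2 hold. If $t^*\ge0$ satisfies $m(t^*)=c$, then $B_{\mathbf T}(\epsilon)=t^*$.*

REMARK 2. The lower bound rests on the following observation. Suppose $g(\boldsymbol\theta)<c$, and put all the outliers at one point $(\mathbf x_0,\boldsymbol\theta'\mathbf x_0)$. The vector $\boldsymbol\theta$ then has objective value $g(\boldsymbol\theta)$. No vector fits the clean data better than $\mathbf 0$, so any vector that misses the outlier by a large amount has an objective value of nearly $c$ or more, and loses to $\boldsymbol\theta$. The amount needed does not depend on $\mathbf x_0$. Hence $\mathbf x_0'[\mathbf T(H)-\boldsymbol\theta]$ is bounded uniformly in $\mathbf x_0$, and it only remains to divide by $\|\mathbf x_0\|$.

## 3 Two extensions

Neither result of this section is needed for Theorem 1.

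### 3.1 LINEAR COMBINATIONS OF THE COEFFICIENTS

In Remark 2 the direction of $\mathbf x_0$ is arbitrary. This gives the maximum bias in every direction, whether or not $m(t)=c$ has a solution.

**Corollary 1** *Let $\mathbf T$ be given by (1). Under Assumptions 1 and 2, for every $\mathbf v\in\mathbb R^p$,*

$$\sup_{H\in V_\epsilon}\mathbf v'\mathbf T(H)=\sup\{\mathbf v'\boldsymbol\theta:\ g(\boldsymbol\theta)\le c\}.$$

*In particular, $B_{\mathbf T}(\epsilon)=\sup\{\|\boldsymbol\theta\|:\ g(\boldsymbol\theta)\le c\}$. The suprema may be infinite.*

### 3.2 THE MODEL WITH INTERCEPT

Now fit $\boldsymbol\gamma=(\alpha,\boldsymbol\theta)$, whose true value is $\mathbf 0$. Define $F_{H,\boldsymbol\gamma}$, $R_{\boldsymbol\gamma}$ and $g(\boldsymbol\gamma)$ as before, using the absolute residual $|y-\alpha-\boldsymbol\theta'\mathbf x|$. The following is the form of the result due to Berrendero and Zamar (2001).

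**Theorem 2** *For each $H\in V_\epsilon$, let $\mathbf T(H)$ be the slope part of a minimizer of $J(F_{H,\boldsymbol\gamma})$. Suppose that Assumptions 1 and 2 hold, and that $P_{G_0}(\alpha+\boldsymbol\theta'\mathbf x=0)<1$ for all $\boldsymbol\gamma\ne\mathbf 0$. If $t^*\ge0$ satisfies*

$$\inf_{\|\boldsymbol\theta\|=t^*}\ \inf_{\alpha\in\mathbb R}\ g(\alpha,\boldsymbol\theta)=c,$$

*then $B_{\mathbf T}(\epsilon)=t^*$.*

## 4 Further remarks

Several ingredients of our proof come from earlier work.

- The upper bound is essentially that of Berrendero and Zamar (1995).
- Placing high-leverage outliers on a wrong hyperplane is a device used by them and by Martin *et al.* (1989). It is also familiar from breakdown point arguments.
- Lemma 1(a) is a one-dimensional, strict form of the inequality of Anderson (1955), and corresponds to Lemma A.1 of Yohai and Zamar (1993). We prove it here.

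The step we contribute is Lemma 2. It removes the smoothing of the outliers, the subsequence of estimates and both limits of contaminated residual distributions. It asks nothing of $J$ beyond Assumption 1(a). We also prove nothing about the function $m$, and use only the equation $m(t^*)=c$. One appeal to the compactness of a sphere remains, because that equation involves an infimum.

This comparison refers to the 1995 text. To our recollection, the 2001 version follows the same limiting argument, with additional work for the intercept, but we have not rechecked its appendix.

Assumption 1(c) is in fact implied by (a) and (b). The function $\bar G(u)=\int_{u-1}^uG(s)\,ds$ is a continuous distribution function on $[0,\infty)$ with $\bar G\le G$. Since $(1-\epsilon)F+\epsilon U_n\to(1-\epsilon)F$, part (b) followed by part (a) gives

$$\lim_{n\to\infty}J[(1-\epsilon)F+\epsilon U_n]\ge J[(1-\epsilon)F+\epsilon\bar G]\ge J[(1-\epsilon)F+\epsilon G].$$

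Finally, MM-estimates are not of the form (1), and our results do not address them.

## Appendix. Proofs

For $H=(1-\epsilon)H_0+\epsilon\tilde H$ we use throughout the identity $F_{H,\boldsymbol\theta}=(1-\epsilon)R_{\boldsymbol\theta}+\epsilon F_{\tilde H,\boldsymbol\theta}$.

**Lemma 1** *Let $\boldsymbol\theta\ne\mathbf 0$ and $0\le\lambda<1$, and suppose that Assumption 2 holds.*

*(a) $R_{\lambda\boldsymbol\theta}(u)>R_{\boldsymbol\theta}(u)$ for all $u>0$. In particular, $R_{\boldsymbol\theta}\le R_{\mathbf 0}$.*

*(b) Under Assumption 1(b), if $\boldsymbol\theta_k\to\boldsymbol\theta$ and $g(\boldsymbol\theta_k)$ converges, then $\lim g(\boldsymbol\theta_k)>g(\lambda\boldsymbol\theta)$. In particular, $g(\boldsymbol\theta)>g(\lambda\boldsymbol\theta)$.*

**Proof:**

Fix $u>0$ and let $q(a)=F_0(a+u)-F_0(a-u)$. By independence, $R_{\boldsymbol\theta}(u)=E_{G_0}\,q(\boldsymbol\theta'\mathbf x)$. The function $q$ is even, and for $0\le a<b$,

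$$q(a)-q(b)=\int_a^b[f_0(s-u)-f_0(s+u)]\,ds>0,$$

since $|s-u|<s+u$ when $s>0$. Thus $q(\lambda\boldsymbol\theta'\mathbf x)\ge q(\boldsymbol\theta'\mathbf x)$, with strict inequality on the event $\boldsymbol\theta'\mathbf x\neq0$, which has positive probability. This gives (a).

By bounded convergence, $R_{\boldsymbol\theta}(u)$ is continuous in $\boldsymbol\theta$ and in $u$. So (b) follows from (a) and the strict part of Assumption 1(b), applied to $F_k=(1-\epsilon)R_{\boldsymbol\theta_k}+\epsilon\delta_0$ and the constant sequence $G_k=(1-\epsilon)R_{\lambda\boldsymbol\theta}+\epsilon\delta_0$. □

**Lemma 2** *Under Assumptions 1(a) and 2, if $g(\boldsymbol\theta)<c$, then*

$$\sup_{H\in V_\epsilon}\mathbf v'\mathbf T(H)\ge\mathbf v'\boldsymbol\theta\quad\text{for every }\mathbf v\in\mathbb R^p.$$

**Proof:**

Fix $n$ such that $g(\boldsymbol\theta)<J[(1-\epsilon)R_{\mathbf 0}+\epsilon U_n]$. For $k>0$, let $H$ be the contamination of $H_0$ by the point mass at $(k\mathbf v,\,k\mathbf v'\boldsymbol\theta)$, and let $\boldsymbol\beta=\mathbf T(H)$. The absolute residual of this point is $0$ at $\boldsymbol\theta$, and $r=k|\mathbf v'(\boldsymbol\theta-\boldsymbol\beta)|$ at $\boldsymbol\beta$.

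If $r\ge n+1$, then $\delta_r\le U_n$. Since also $R_{\boldsymbol\beta}\le R_{\mathbf 0}$, Assumption 1(a) would give

$$J(F_{H,\boldsymbol\beta})=J[(1-\epsilon)R_{\boldsymbol\beta}+\epsilon\delta_r]\ge J[(1-\epsilon)R_{\mathbf 0}+\epsilon U_n]>g(\boldsymbol\theta)=J(F_{H,\boldsymbol\theta}),$$

contrary to (1). Hence $r<n+1$, so that $\mathbf v'\boldsymbol\beta>\mathbf v'\boldsymbol\theta-(n+1)/k$. As $k$ is arbitrary, the lemma follows. □

**Proof of Theorem 1:**

*Upper bound.* Let $H\in V_\epsilon$ and $\boldsymbol\beta=\mathbf T(H)$. We have $F_{H,\boldsymbol\beta}\le(1-\epsilon)R_{\boldsymbol\beta}+\epsilon\delta_0$. Using in turn Assumption 1(a), definition (1) and Assumption 1(c),

$$g(\boldsymbol\beta)\le J(F_{H,\boldsymbol\beta})\le J(F_{H,\mathbf 0})\le c.\tag{3}$$

If $\|\boldsymbol\beta\|>t^*$, Lemma 1(b) with $\lambda=t^*/\|\boldsymbol\beta\|$ gives $g(\boldsymbol\beta)>g(\lambda\boldsymbol\beta)\ge m(t^*)=c$, which contradicts (3). Hence $B_{\mathbf T}(\epsilon)\le t^*$.

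*Lower bound.* We may assume $t^*>0$. Since $m(t^*)=c$, the compact sphere of radius $t^*$ contains a convergent sequence $\boldsymbol\theta_k\to\boldsymbol\theta^*$ with $g(\boldsymbol\theta_k)\to c$. By Lemma 1(b), $g(\lambda\boldsymbol\theta^*)<c$ for every $0\le\lambda<1$. Lemma 2 with the unit vector $\mathbf v=\boldsymbol\theta^*/t^*$ gives $B_{\mathbf T}(\epsilon)\ge\lambda t^*$. Let $\lambda\uparrow1$. □

The remaining proofs concern only the extensions in Section 3.

**Proof of Corollary 1:**

The inequality "$\le$" follows from (3), whose derivation did not involve $t^*$. For the converse, let $g(\boldsymbol\theta)\le c$. If $\boldsymbol\theta\ne\mathbf 0$, then $g(\lambda\boldsymbol\theta)<c$ for $0\le\lambda<1$ by Lemma 1(b). Apply Lemma 2 to $\lambda\boldsymbol\theta$ and let $\lambda\uparrow1$ to obtain $\sup_H\mathbf v'\mathbf T(H)\ge\mathbf v'\boldsymbol\theta$.

If $\boldsymbol\theta=\mathbf 0$, the same inequality holds because $H_0\in V_\epsilon$ and $\mathbf T(H_0)=\mathbf 0$, by Lemma 1(a) and Assumption 1(b). The formula for $B_{\mathbf T}(\epsilon)$ results from taking the supremum over unit vectors $\mathbf v$. □

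**Proof of Theorem 2:**

Lemma 1 and (3) apply to $\boldsymbol\gamma$, with regressors $(1,\mathbf x)$. The upper bound follows as before, on multiplying the whole fitted vector by $\lambda=t^*/\|\mathbf T(H)\|$.

For the lower bound, let $t^*>0$ and choose $\boldsymbol\gamma_j=(\alpha_j,\boldsymbol\theta_j)$ with $\|\boldsymbol\theta_j\|=t^*$ and $g(\boldsymbol\gamma_j)\to c$. If $|\alpha_j|\to\infty$ along a subsequence, then $R_{\boldsymbol\gamma_j}\to0$ pointwise along it. Since $f_0>0$, we have $R_{\boldsymbol\gamma_1}>0$ on $(0,\infty)$, so Assumption 1(b) would give $c>g(\boldsymbol\gamma_1)\ge c$. Hence the $\boldsymbol\gamma_j$ are bounded and have a limit point. By Lemma 1(b), for each $0<\lambda<1$ there is therefore a vector $\boldsymbol\gamma=(\alpha,\boldsymbol\theta)$ with $\|\boldsymbol\theta\|=\lambda t^*$ and $g(\boldsymbol\gamma)<c$.

An intercept can fit any single point, so we spread the outliers along a segment. Let $L_n$ be the uniform distribution function on $[0,n]$. Then $J[(1-\epsilon)R_{\mathbf 0}+\epsilon L_n]$ is nondecreasing in $n$. Its limit is at least $c$ by Assumption 1(b), used with $F=G=(1-\epsilon)R_{\mathbf 0}$. Fix $n$ such that

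$$J[(1-\epsilon)R_{\mathbf 0}+\epsilon L_n]>g(\boldsymbol\gamma).$$

Let $\mathbf v=\boldsymbol\theta/\|\boldsymbol\theta\|$, let $k>0$, and let $W$ be uniform on $[0,1]$. Let $H$ be the contamination of $H_0$ by the law of $(kW\mathbf v,\ \alpha+kW\mathbf v'\boldsymbol\theta)$, so that $J(F_{H,\boldsymbol\gamma})=g(\boldsymbol\gamma)$. Write $(a,\boldsymbol\beta)$ for the fit at $H$, and put $d=\mathbf v'(\boldsymbol\theta-\boldsymbol\beta)$.

The outliers have residual $\alpha-a+kdW$, which is uniform on an interval of length $k|d|$. If $k|d|\ge2n$, the distribution function of its absolute value is at most $L_n$. Assumption 1(a) and $R_{(a,\boldsymbol\beta)}\le R_{\mathbf 0}$ then give $J(F_{H,(a,\boldsymbol\beta)})>g(\boldsymbol\gamma)$, contradicting minimality. Hence $\|\boldsymbol\beta\|\ge\mathbf v'\boldsymbol\beta>\lambda t^*-2n/k$. Let $k\to\infty$ and then $\lambda\uparrow1$. □
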